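# LEARNING SELF-CONCORDANT LIKE MULTI-INDEX FUNCTIONS WITHOUT CHOOSING THE SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient methods for learning a multi-index function $f(x)=g(Ax)$, with $A\in\mathbb R^{k\times d}$, generally need sample locations that are chosen by the learner, or drawn from a known or highly symmetric distribution. We remove this requirement when $g$ is well-conditioned and self-concordant like. The sampling distribution is unknown, and may be any isotropic log-concave law or any Gaussian perturbation of a subexponential law. From $n\ge Cd$ noisy samples, a polynomial-time estimator recovers the row space of $A$ with error $\mathcal O(\sqrt{d/n}+n^{-3/k})$, which is minimax optimal for $k\le6$. It recovers $f$ with $L_2$ error $\tilde{\mathcal O}(\sqrt{d/n}+n^{-3/(6+k)})$. The main step uses convexity alone: for every convex $g$, a sample of size $\mathcal O(d)$ yields a $k$-dimensional subspace that captures $f$ uniformly on a fixed ball.

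***Index Terms***— Multi-index functions, unknown design, convex regression, self-concordance, semidefinite programming

## 1. INTRODUCTION

A function of $d$ variables that depends on only $k\ll d$ linear combinations of them is determined by a subspace and a $k$-variate *link*. One therefore hopes to learn it from about $d$ samples. The difficulty is computational, since the search for the subspace is not convex. Fornasier *et al.* [2] and Tyagi and Cevher [3] avoid this search by choosing the samples: finite differences give a low-rank matrix of gradients, whose singular vectors give the subspace. Bogunovic *et al.* [1] added the assumption that the link is *self-concordant like*, in order to control the finite differences in the presence of noise.

In regression the samples cannot be chosen, and the available guarantees depend heavily on their distribution, called the *design*; see the survey [4]. For Gaussian designs there are efficient algorithms for convex concepts [8], polynomials [9], ReLU networks [10] and broad classes of Lipschitz links [11]. Inverse regression assumes linear conditional means [5, 6], and methods based on Stein's identity use the design density [7]. For an unknown design, the estimators of [12, 13] begin with smoothing in $d$ dimensions, which needs exponentially many samples. The methods of [14, 15] work with polynomials in $d$ variables, whose number of coefficients is a power of $d$ that grows with the degree. The main exception is a single index with a monotone link [16]. Some restriction on the link appears unavoidable: even for Gaussian designs, smooth links can have arbitrarily large polynomial complexity in the statistical query model [17].

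We show that the assumption introduced in [1] makes chosen samples unnecessary. For an unknown design in a broad class, Theorem 4.1 gives a polynomial-time estimator that needs only $n\ge Cd$ samples. Its prediction error is, up to logarithms, $\sqrt{d/n}$ plus the rate for a known subspace. It rests on Theorem 3.1, which holds for all convex links without smoothness or conditioning, and which also covers maxima of linear forms and bias-free convex ReLU networks. We know of no earlier polynomial-time guarantee with $\mathcal O(d)$ samples for these classes under unknown log-concave designs.

Two observations drive the proof. First, a linear fit under an exponential loss finds a supporting hyperplane of $f$, so random samples can answer gradient queries. Second, a semidefinite program finds the places where these queries should be made.

Several ingredients have antecedents. The loss is a form of the LINEX loss [18]. Vempala [8] detected relevant directions through the reduced variance of a Gaussian restricted to a convex set. Reweighting under spectral constraints comes from robust statistics [19], and conditioning on the current subspace appears in [9, 10, 11]. Our final refinement follows the idea of [12, 13] and is analyzed by the small-ball method [20].

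### 1.1. Problem Setup and Assumptions

We observe independent pairs $(x_i,y_i)$ with $x_i\sim\mu$ and
$$y_i=f(x_i)+\xi_i,\qquad f(x)=g(Ax),\qquad AA^T=I_k,$$
where $d\ge 2k+2$. The learner knows $k$ and the constants below, but not $A$, $g$, $\mu$ or the law of the noise.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. The ball of radius $t$ about the origin is $B(t)$. The orthogonal projector onto a subspace $E$ is $P_E$, and $P=A^TA$.

The following assumptions hold throughout.

1. There is $K\ge1$ such that, for every subspace $E$ of dimension at most $2k+2$, the vector $P_Ex$ has a density $p_E$ on $E$ with
$$K^{-1}\mathbf 1\{|z|\le1\}\le p_E(z)\le Ke^{-|z|/K}.\tag{1}$$
2. The noise variables are i.i.d., independent of the $x_i$, and satisfy $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.
3. The link is convex, $|g(0)|\le L$, and its subgradients at $z$ have norm at most $L(1+|z|)$.

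Condition (1) is a multivariate version of a condition used for learning halfspaces [21]. It holds for every isotropic log-concave law, after scaling by a universal constant [22]. It also holds for $x'+\tau Z$, where $\tau>0$ is fixed, $Z$ is an independent standard Gaussian, and $x'$ is any vector with uniformly subexponential marginals. It is preserved by mixtures and, with a larger $K$, by bounded multiplicative changes of the density.

Linear forms of $x$ are of order one here, so $|x|$ is typically of order $\sqrt d$. The samples in [1] lie near the unit sphere, so sample counts in the two models are not directly comparable.

**Definition 1.1** ([1, 23]) A function $g\in C^3(\mathbb R^k)$ is *self-concordant like* with parameter $M>0$ if $|D^3g(z)[u,v,v]|\le M|u|\,D^2g(z)[v,v]$ for all $z,u,v$.

Such a function is convex. Examples are convex quadratics, log-sum-exp functions, and positive combinations of logistic losses. In Section 4 we add the counterparts of the assumptions of [1].

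4. The link is self-concordant like with parameter $M$, and $\|\nabla^2g\|\le L$ everywhere.
5. The matrix $H^f=\int\nabla f\,\nabla f^T\,d\mu$ satisfies $\sigma_k(H^f)\ge\alpha>0$.

The letters $C,c$ denote positive constants depending only on $k$ and the constants of the assumptions in force. They never depend on $d$, $n$, or the accuracy parameter $\epsilon$, which is always taken below a sufficiently small constant of this kind. Running times count real arithmetic operations.

## 2. GRADIENTS FROM RANDOM SAMPLES

Here we show that one batch of
$$m=\big\lceil d\,\epsilon^{-4k-3}\exp(2\sigma^2\epsilon^{-6})\big\rceil\tag{2}$$
samples provides an approximate subgradient at every point of a ball.

### 2.1. Exponential Weights

The weight $e^{-\beta y_i}$ is the product of $e^{-\beta f(x_i)}$ and a factor independent of $x_i$. For the analysis, we absorb the latter into the measure
$$\mu^\beta=\frac1m\sum_{i=1}^m\frac{e^{-\beta\xi_i}}{\mathbb Ee^{-\beta\xi}}\,\delta_{x_i}.$$
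Let $\mathcal B$ be the set of integer powers of two in $[\epsilon,1/\epsilon]$.

Fix a subspace $E\supseteq\operatorname{row}(A)$ of dimension at most $2k$. Call a set *basic* if it is a union of two closed halfspaces, or has the form $\{x:q(P_Ex)\le0\}$ for a polynomial $q$ of degree at most two. Let $\mathcal C$ consist of the intersections of at most four basic sets. Its VC dimension is at most $Cd$.

**Lemma 2.1** *With probability at least $1-\epsilon^{1/3}$,*
$$\Big|\int_G\psi\,d\mu^\beta-\int_G\psi\,d\mu\Big|\le\epsilon^{2k+1}\tag{3}$$
*for all $G\in\mathcal C$, all $\beta\in\mathcal B\cup\{\epsilon^{-3}\}$, and both $\psi=1$ and $\psi(x)=e^{|P_Ex|/(4K)}$.*

*Proof.* For a fixed function $F$ and sets $G$ from a class of VC dimension $D$, the empirical means of $F\mathbf 1_G$ have expected maximal deviation at most $C\|F\|_{L_2}\sqrt{D/m}$ [24, Theorems 2.6.4 and 2.14.1]. Take $F=\psi(x)e^{-\beta\xi}/\mathbb Ee^{-\beta\xi}$. Since $\mathbb Ee^{-\beta\xi}\ge1$, we have $\|F\|_{L_2}\le Ce^{\sigma^2\beta^2}$. By (2), the expected deviation is at most $C\epsilon^{2k+3/2}$. Markov's inequality and a union bound over $\mathcal O(\log(1/\epsilon))$ pairs $(\beta,\psi)$ finish the proof. ∎

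### 2.2. Supporting Hyperplanes

For $\zeta\in B(1/4)$, solve the convex problem
$$\hat\gamma(\zeta)\in\arg\min_{|v|\le1/\epsilon}\ \sum_{i=1}^m\exp\big(\epsilon^{-3}(\langle v,x_i-\zeta\rangle-y_i)\big).\tag{4}$$

**Proposition 2.1** *If (3) holds, then for all $\zeta\in B(1/4)$ and $\zeta'\in B(1/2)$,*
$$f(\zeta')\ge f(\zeta)+\langle\hat\gamma(\zeta),\zeta'-\zeta\rangle-C\epsilon^2.\tag{5}$$
*Consequently,*
$$|\hat\gamma(\zeta)|\le C,\qquad|(I-P)\hat\gamma(\zeta)|\le C\epsilon^2.\tag{6}$$
*If also $\|\nabla^2g\|\le L$, then $|\hat\gamma(\zeta)-\nabla f(\zeta)|\le C\epsilon$.*

*Proof.* Put $\beta=\epsilon^{-3}$ and $R_v(x)=f(\zeta)+\langle v,x-\zeta\rangle-f(x)$. The objective in (4) is a positive multiple of $\int e^{\beta R_v}d\mu^\beta$. For $v\in\partial f(\zeta)$ we have $R_v\le0$, so this integral is at most $2$. The same bound therefore holds for $v=\hat\gamma(\zeta)$, which we now fix.

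Consider
$$G=\{x:|A(x-\zeta')|\le\epsilon^2,\ \langle v,x-\zeta'\rangle\ge0\}.$$
Membership in $G$ depends only on the projection onto $E_1=\operatorname{row}(A)+\operatorname{span}(v)$. The set
$$\{z\in E_1:|A(z-\zeta')|\le\epsilon^2,\ |z-P_{E_1}\zeta'|\le1/2\}$$
lies in the unit ball, has volume at least $c\epsilon^{2k}$, and is symmetric about $P_{E_1}\zeta'$. At least half of it lies in $G$. Hence $\mu^\beta(G)\ge c\epsilon^{2k}$ by (1) and (3).

On $G$ we have $R_v(x)\ge R_v(\zeta')-C\epsilon^2$. It follows that
$$R_v(\zeta')\le C\epsilon^2+\epsilon^3\log(C\epsilon^{-2k})\le C\epsilon^2,$$
which is (5).

For (6), take $\zeta'=\zeta+u/4$, first for an arbitrary unit vector $u$ and then for a unit vector in $\ker A$. For the last claim, take $\zeta'=\zeta+\epsilon u$ and use Taylor's theorem. ∎

## 3. CONVEX LINKS

Gradient queries of constant accuracy do not by themselves reveal the subspace. A point of $B(1/4)$ chosen without knowledge of $A$ is nearly orthogonal to its rows, so such queries keep probing $g$ near the origin. We use the data to find better centers.

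### 3.1. Sampling Centers

Let $r\le1/(16\sqrt k)$ be a positive constant, depending only on $k$ and $K$, that will be fixed in the next proof.

Let $V$ be a $k$-dimensional subspace chosen independently of the batch, and put $\Pi=I-P_V$. Take an $\epsilon$-net $\mathcal N\subset V\cap B(r)$ with at most $(3/\epsilon)^k$ points. For each $\zeta\in\mathcal N$ and $\beta\in\mathcal B$, define a slab and a probability vector by
$$\mathcal S=\{x:|P_Vx-\zeta|\le\epsilon\},\qquad\pi_i\propto e^{-\beta y_i}\mathbf 1\{x_i\in\mathcal S\}.$$
Slabs containing no samples are skipped.

Look for a probability vector $w$ and a positive semidefinite operator $S$ on $V^\perp$ such that
$$\begin{gathered}w\le r^{-k-2}\pi,\qquad\operatorname{tr}S\le2k,\\ \Big|\sum_iw_i\Pi x_i\Big|\le r,\qquad\sum_iw_i\,\Pi x_ix_i^T\Pi\succeq r^{1/4}(\Pi-S).\end{gathered}\tag{7}$$
Thus $w$ favors small responses, but must be nearly centered and spread out in all but a few directions. The operator $S$ records the exceptional directions.

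If (7) is feasible, take any solution and an orthonormal eigenbasis $(e_j)$ of $S$ in $V^\perp$. Record the points $\zeta\pm e_j/8$. Let $\mathcal X(V)\subset B(1/4)$ consist of $\mathcal N$ and all recorded points.

**Proposition 3.1** *Suppose that (3) holds for $E=V+\operatorname{row}(A)$, and that $|\Pi\hat\gamma(\zeta)|\le\epsilon$ for all $\zeta\in\mathcal X(V)$. Then*
$$\sup_{x\in B(r)}|f(x)-f(P_Vx)|\le C\epsilon.$$

*Proof.* In this proof, $C_*,c_*$ denote constants depending only on $k$ and $K$, and not on $r$. We identify weight vectors with measures on the sample.

Fix $\zeta\in\mathcal N$ and put $F=f-f(\zeta)$. Since $f$ is $C$-Lipschitz on $B(1)$, it suffices to show that $|F(\zeta+u)|\le C\epsilon$ for $u\in V^\perp\cap B(r)$.

*Step 1: a lower bound on the slab.* Let $x\in\mathcal S$, $x'=P_Ex$ and $t=(1+4|x'-\zeta|)^{-1}$. Convexity and (5) give
$$F(x)=F(x')\ge t^{-1}F(\zeta+t(x'-\zeta))\ge\langle\hat\gamma(\zeta),x'-\zeta\rangle-C\epsilon^2/t.$$
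Split the inner product along $V$ and $V^\perp$. By (6) and $|\Pi\hat\gamma(\zeta)|\le\epsilon$,
$$F(x)\ge-C\epsilon(1+|P_Ex|)\qquad(x\in\mathcal S).\tag{8}$$
It remains to bound
$$\omega=\max\{F(\zeta+u):u\in V^\perp\cap B(r)\}.$$
Suppose that $\omega\ge C_0\epsilon$ for a sufficiently large constant $C_0$. We will find a recorded point that violates the hypothesis. Since $\omega\le C$, there is $\beta\in\mathcal B$ with $1/2\le\beta\omega\le1$, and we use this value.

*Step 2: the weights.* Put
$$E'=E\cap V^\perp,\qquad\mathcal T=\mathcal S\cap\{|P_{E'}x|\le r\},\qquad\nu=\epsilon^{-k}\mu^\beta|_{\mathcal S}.$$
The upper bound in (1), together with (3), gives
$$\int e^{|P_Ex|/(4K)}d\nu\le C_*.\tag{9}$$
For all $e,e'\in E^\perp$ with $|e|=1$, we also have
$$\nu\big(\mathcal T\cap\{\langle e',x\rangle\ge0,\ |\langle e,x\rangle|\ge1/2\}\big)\ge c_*r^k.\tag{10}$$
To see this, work in $V\oplus E'\oplus\operatorname{span}(e,e')$ and restrict the last component to $B(3/4)$. The resulting product set lies in the unit ball. By symmetry in the last component, its volume is at least $c_*\epsilon^kr^k$. Now apply (1) and (3).

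For $C_0$ large, (8) gives $e^{-\beta F}\le2e^{|P_Ex|/(8K)}$ on $\mathcal S$. On $\mathcal T$ we have $\beta F\le\beta(\omega+C\epsilon)\le2$. Thus $\pi=Z^{-1}e^{-\beta F}\nu$, where $c_*r^k\le Z\le C_*$. In particular,
$$\pi\ge c_*\nu\ \text{ on }\mathcal T,\qquad\pi\le C_*r^{-k}e^{-\beta F}\nu.\tag{11}$$

*Step 3: program (7) is feasible.* Put $\kappa=r^{1/4}$, and let $\mathcal W$ be the set of probability measures $w\le r^{-k-1}\nu|_{\mathcal T}$. For small $r$, these satisfy the first constraint in (7), by (11).

Let $Q=\sum_jq_ju_ju_j^T$ be the spectral decomposition of a positive semidefinite operator on $E^\perp$ with trace one. With independent random signs, $e=\sum_j\pm\sqrt{q_j}\,u_j$ is a unit vector. If $x^TQx<2\kappa$, Hoeffding's inequality gives
$$\mathbb P_e\big(|\langle e,x\rangle|\ge1/2\big)\le2\exp(-1/(16\kappa)).$$
Averaging (10) over the signs, we obtain for every $e'\in E^\perp$ and small $r$
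$$\nu\big(\mathcal T\cap\{\langle e',x\rangle\ge0,\ x^TQx\ge2\kappa\}\big)\ge c_*r^k-C_*\exp(-1/(16\kappa))\ge r^{k+1}.$$
The normalized restriction of $\nu$ to this set belongs to $\mathcal W$. Hence, for every $e'\in E^\perp$ and every $Q\succeq0$ on $E^\perp$, some $w\in\mathcal W$ satisfies
$$\int\big(\langle e',x\rangle+x^TQx\big)dw\ge2\kappa\operatorname{tr}Q.\tag{12}$$

Consider the pairs of first and second moments of $P_{E^\perp}x$ under $w\in\mathcal W$. They form a compact convex set. By (12), this set cannot be strictly separated from $\{0\}\times\{\Sigma:\Sigma\succeq2\kappa I\}$. Therefore some $w\in\mathcal W$ gives $P_{E^\perp}x$ mean zero and second moment at least $2\kappa I$ on $E^\perp$.

Since $|P_{E'}x|\le r$ on $\mathcal T$, this $w$ satisfies the mean constraint in (7). For $u_1\in E'$ and $u_2\in E^\perp$,
$$\int\langle u_1+u_2,x\rangle^2dw\ge\frac12\int\langle u_2,x\rangle^2dw-r^2|u_1|^2\ge\kappa(|u_2|^2-|u_1|^2).$$
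So (7) holds with $S=2P_{E'}$.

*Step 4: every solution exposes a new direction.* Let $u_0$ attain $\omega$, and choose $v\in\partial f(\zeta+u_0)$. The subgradient inequality at $\zeta$ gives $\langle v,u_0\rangle\ge\omega$. Hence $\Pi v=sa$, where $a\in E'$ is a unit vector and $s\ge\omega/r$. For $x\in\mathcal S$ and $C_0$ large,
$$F(x)\ge\omega+\langle v,x-\zeta-u_0\rangle\ge\omega/2+s(\langle a,x\rangle-r).\tag{13}$$

Let $(w,S)$ be any solution of (7). By Step 2,
$$\int e^{\beta F}dw\le C_*r^{-2k-2},\qquad\int e^{|P_Ex|/(8K)}dw\le C_*r^{-2k-2}.\tag{14}$$
As $\beta s\ge1/(2r)$, the first bound and (13) imply
$$\int\exp\Big(\frac{(\langle a,x\rangle-r)_+}{2r}\Big)dw\le1+C_*r^{-2k-2}.$$
Jensen's inequality bounds the mean of $\langle a,x\rangle_+$ by $C_*r\log(1/r)$. The mean constraint in (7) then gives
$$\int|\langle a,x\rangle|\,dw\le C_*r\log(1/r).$$
The second bound in (14) gives $\int|\langle a,x\rangle|^3dw\le C_*\log^3(1/r)$. By Cauchy–Schwarz,
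$$\int\langle a,x\rangle^2dw\le C_*\sqrt r\log^2(1/r)\le\kappa/2$$
for small $r$. This is the last condition on $r$.

The matrix constraint now forces $a^TSa\ge1/2$. Since $\operatorname{tr}S\le2k$, some $e\in\{\pm e_j\}$ has $\langle a,e\rangle\ge1/(2\sqrt k)$. The recorded point $\zeta'=\zeta+e/8$ lies in $\mathcal S$, and (13) gives $F(\zeta')\ge\omega/2$. Applying (5) with center $\zeta'$ yields
$$\langle\hat\gamma(\zeta'),e\rangle\ge8(\omega/2-C\epsilon^2)>\epsilon.$$
As $e\perp V$, this contradicts the hypothesis. ∎

### 3.2. Subspace Approximation

As in [1, 3], we take the singular vectors of a matrix of gradient estimates. Start with an empty matrix $\hat X$, and perform at most $2k+1$ rounds of the following.

1. Let $V$ be spanned by $k$ leading orthonormal eigenvectors of $\hat X\hat X^T$, breaking ties arbitrarily.
2. Using a fresh batch of size (2), compute $\mathcal X(V)$ and evaluate $\hat\gamma$ on it.
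3. If $|\Pi\hat\gamma(\zeta)|>\epsilon$ for some $\zeta\in\mathcal X(V)$, append one such $\hat\gamma(\zeta)$ to $\hat X$ as a column. Otherwise stop.

For the final subspace, put $\tilde f(x)=f(P_Vx)$.

**Theorem 3.1** *Under Assumptions 1–3, this procedure uses at most*
$$n=d\,\epsilon^{-4k-4}\exp(2\sigma^2\epsilon^{-6})$$
*samples and time polynomial in $n$. With probability at least $0.99$,*
$$\sup_{x\in B(r)}|f(x)-\tilde f(x)|\le C\epsilon,\tag{15}$$
*where $r>0$ depends only on $k$ and $K$.*

*Proof.* Apply Lemma 2.1 in each round, conditionally on the earlier rounds. With probability at least $1-(2k+1)\epsilon^{1/3}\ge0.99$, (3) holds in all of them. By Proposition 3.1, it suffices to show that the procedure then cannot append $2k+1$ columns.

Let $\hat X_j$ consist of the first $j$ columns, and put
$$X_j=P\hat X_j,\qquad N_j=I+\epsilon^{-4}X_jX_j^T.$$
By (6), $\|\hat X_j-X_j\|\le C\epsilon^2$, and thus $\sigma_{k+1}(\hat X_j)\le C\epsilon^2$. For every unit vector $u$ orthogonal to the subspace computed from $\hat X_j$, it follows that $|X_j^Tu|\le C\epsilon^2$ and $u^TN_ju\le C$.

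By the rule for appending and (6), the last column $v$ of $X_{j+1}$ satisfies $\langle u,v\rangle\ge\epsilon/2$ for one such $u$. Hence
$$\frac{\det N_{j+1}}{\det N_j}=1+\epsilon^{-4}v^TN_j^{-1}v\ge\epsilon^{-4}\frac{\langle u,v\rangle^2}{u^TN_ju}\ge c\epsilon^{-2}.$$
After $2k+1$ columns we would have $\det N_{2k+1}\ge c\epsilon^{-4k-2}$. But $X_{2k+1}$ has rank at most $k$ and norm at most $C$, so $\det N_{2k+1}\le C\epsilon^{-4k}$. This is impossible for small $\epsilon$.

The procedure solves at most $Cd\epsilon^{-k}\log(1/\epsilon)\le n$ convex programs on bounded domains. Exact solutions are not needed. The proofs are unchanged, apart from constants, if (4) is minimized within a factor of two and the last two constraints of (7) hold up to additive error $r$. The ellipsoid method achieves this in polynomial time. ∎

### 3.3. Function Approximation

Let $U\in\mathbb R^{d\times k}$ be an orthonormal basis of $V$, and put $\phi(z)=f(Uz)$, so that $\tilde f(x)=\phi(U^Tx)$. We estimate $\phi$ from $m'\ge2$ fresh samples.

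Clip the responses at $\pm C\log^2m'$. Cover $[-C\log m',C\log m']^k$ by a grid of mesh $h\le1$. Fit the clipped responses by least squares, using functions of $U^Tx$ that are quadratic on each cell and vanish outside the grid. Clip the fit at the same level to obtain $\hat f$.

**Lemma 3.1** *For fixed $V$,*
$$\mathbb E\|\hat f-f\|_\mu^2\le C\Big(\|f-\tilde f\|_\mu^2+h^{2p}+\frac{\log^{k+5}m'}{m'h^k}\Big),$$
*with $p=1$ in general, and $p=3$ if the third derivatives of $g$ are bounded by $C$.*

*Proof.* For responses bounded by $b$, clipped least squares over a linear space of dimension $D$ has expected squared error at most $Cb^2D\log m'/m'$ plus eight times the squared approximation error [25, Theorem 11.3]. Both errors are measured from the regression function. Here $b=C\log^2m'$ and $D\le C(h^{-1}\log m')^k$.

The regression function is the conditional mean of the clipped response given $U^Tx$. By Jensen's inequality and the tail assumptions, it is within $\|f-\tilde f\|_\mu+C/m'$ of $\tilde f$. Piecewise constants, or piecewise Taylor polynomials when $p=3$, approximate $\tilde f$ within $Ch^p+C/m'$. Combining these bounds proves the lemma. ∎

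**Corollary 3.1** *Suppose in addition that $g$ is positively homogeneous. With $\lceil\epsilon^{-k-3}\rceil$ samples beyond those of Theorem 3.1, $\|\hat f-f\|_\mu\le C\epsilon$ with probability at least $0.98$.*

*Proof.* Let $E=V+\operatorname{row}(A)$. The function $f-\tilde f$ is positively homogeneous and depends only on $P_Ex$. So (15) gives $|f(x)-\tilde f(x)|\le C\epsilon|P_Ex|$ everywhere. Apply Lemma 3.1 with $h=\epsilon$, and then Markov's inequality. ∎

This covers every bias-free ReLU network that computes a convex $L$-Lipschitz function and has a first layer of rank at most $k$, whatever its width and depth. Without noise, the sample size is $d\,\epsilon^{-\mathcal O(k)}$.

## 4. SELF-CONCORDANT LIKE LINKS

A convex link can be constant near the origin and vary elsewhere, so (15) need not control the error under $\mu$. Assumption 4 excludes this behavior.

### 4.1. Extension Beyond the Ball

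**Lemma 4.1** *Let Assumption 4 hold. If $u$ is a unit vector and $|f(\pm ru/2)-f(0)|\le\delta\le1$, then*
$$|\langle u,\nabla f(x)\rangle|\le C\delta^ce^{|Ax|/(8K)}\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Integrating the inequality in Definition 1.1 gives the standard comparison [23]
$$e^{-M|Ax|}\nabla^2f(0)\preceq\nabla^2f(x)\preceq e^{M|Ax|}\nabla^2f(0).$$
Convexity gives $|\langle u,\nabla f(0)\rangle|\le2\delta/r$. The lower comparison, applied to $f(ru/2)+f(-ru/2)-2f(0)$, gives $u^T\nabla^2f(0)u\le C\delta$. By the upper comparison and Cauchy–Schwarz,
$$|u^T\nabla^2f(tx)x|\le C\sqrt\delta\,e^{M|Ax|/2}|Ax|\qquad(0\le t\le1).$$
Integrating in $t$ yields $|\langle u,\nabla f(x)\rangle|\le C\sqrt\delta\,e^{(M+1)|Ax|}$. The same quantity is at most $L(1+|Ax|)$. Take the weighted geometric mean of these two bounds, with weight $1/(16K(M+1))$ on the first. ∎

The first consequence requires no conditioning.

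**Corollary 4.1** *Under Assumptions 1–4, the estimator of Corollary 3.1 satisfies $\|\hat f-f\|_\mu\le C\epsilon^c$ with probability at least $0.98$.*

*Proof.* By (15), Lemma 4.1 applies to every unit $u\perp V$ with $\delta=C\epsilon$. Integrating along the segment from $P_Vx$ to $P_Ex$, where $E=V+\operatorname{row}(A)$, gives
$$|f(x)-\tilde f(x)|\le C\epsilon^c|P_Ex|e^{|P_Ex|/(8K)}.$$
Conclude by (1), Lemma 3.1 and Markov's inequality. ∎

From now on we also impose Assumption 5. There is then a constant $\alpha_0>0$ such that
$$\max_{|z|\le r/2}|\langle a,\nabla g(z)\rangle|\ge\alpha_0\qquad\text{for every unit }a\in\mathbb R^k.\tag{16}$$
Indeed, if the maximum is $\delta\le1$, then Lemma 4.1 with $u=A^Ta$ gives $\alpha\le u^TH^fu\le C\delta^{2c}$.

We measure the error of an orthonormal basis $U$ by
$$\eta(U)=\|(I-UU^T)A^T\|_F=2^{-1/2}\|UU^T-P\|_F.$$
The Hessian of $f-\tilde f$ has norm at most $2L$, so (15) implies $|\nabla(f-\tilde f)|\le C\sqrt\epsilon$ on $B(r/2)$. Since $\nabla\tilde f\in V$, we get $|\Pi A^T\nabla g(z)|\le C\sqrt\epsilon$ for $|z|\le r/2$. Apply (16) to a leading right singular vector of $\Pi A^T$. This shows that a basis $U_0$ of the subspace in Theorem 3.1 satisfies
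$$\eta(U_0)\le C\sqrt\epsilon.\tag{17}$$

### 4.2. Refinement of the Subspace

We will use Theorem 3.1 only at constant accuracy, and improve its output by linear least squares. Keep the function $\hat\gamma$ from the first batch, and condition on (3) for that batch.

Given $U$, write $z=U^Tx$ and $\gamma_U(z)=U^T\hat\gamma(Uz)$. Draw a fresh batch, whose size $m$ is now arbitrary. Divide $[-1/4,1/4]^k$ into $\lfloor(c_1m)^{1/k}\rfloor^k$ equal cubes, where $c_1$ is a small constant. On the samples with $|z_i|\le1/4$, fit by least squares a function
$$F(x)=q(z)+\langle D\gamma_U(z),x\rangle,\tag{18}$$
where $q$ is quadratic on each cube, $D\in\mathbb R^{d\times k}$, and $U^TD=0$. Let $\hat D$ be the fitted matrix, and let $U^+$ be an orthonormal basis of the range of $U+\hat D$.

**Lemma 4.2** *There is a constant $C_1\ge1$ with the following property. If $\eta=\eta(U)\le1/2$, $m\ge C_1d$ and $t\ge1$, then with probability at least $1-t^{-2}-2/m$,*
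$$\eta(U^+)\le C_1\big(\epsilon\eta+\eta^2+m^{-3/k}+t\sqrt{d/m}\big).$$

*Proof.* The matrix $T=AU$ has singular values in $[1/2,1]$. Put $\Delta=(I-UU^T)A^TT^{-T}$. Then $U^T\Delta=0$, $\|\Delta\|_F\le2\eta$, and
$$A^T=(U+\Delta)T^T,\qquad f(x)=\phi(z+\Delta^Tx),\qquad\phi(z)=g(Tz).$$
The first identity shows that $\eta(U^+)\le\|\hat D-\Delta\|_F$.

*Approximation.* The third derivatives of $\phi$ are bounded by Assumption 4, and $|\gamma_U-\nabla\phi|\le C\epsilon$ by Proposition 2.1. Take $D=\Delta$ in (18), and let $q$ be the piecewise quadratic Taylor approximation of $\phi$. For $|z|\le1/4$, this function differs from $f$ by at most
$$C\big(m^{-3/k}+\epsilon|\Delta^Tx|+|\Delta^Tx|^2\big).$$
By (1), $\mathbb E|\Delta^Tx|^8\le C\eta^8$. Chebyshev's inequality gives $m^{-1}\sum_i|\Delta^Tx_i|^4\le C\eta^4$ with probability at least $1-1/m$. On this event, the vector $\rho$ of approximation errors at the retained samples satisfies
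$$|\rho|\le C\sqrt m\,(m^{-3/k}+\epsilon\eta+\eta^2).\tag{19}$$

*Identifiability.* Consider any function (18) with $\|D\|_F=1$, and let $a$ be a leading right singular vector of $D$. Applying (16) to $Ta/|Ta|$ gives a point $z_0$ with $|z_0|\le r$ and $|\langle a,\nabla\phi(z_0)\rangle|\ge\alpha_0/2$. Hence $|D\gamma_U(z)|\ge c$ on a ball of radius $c$ about $z_0$.

For each $z$ in this ball, $F$ is an affine function of the projection of $x$ onto the range of $D$, with slope at least $c$. Within the ball of radius $1/2$ in that range, $|F|\ge c$ on one of two opposite caps of height $1/4$. Applying (1) to the sum of the ranges of $U$ and $D$ gives
$$\mu\{|z|\le1/4,\ |F(x)|\ge c\}\ge c.$$
The constants here do not depend on $q$ or $c_1$.

The functions (18) form a linear space of dimension at most $C(c_1m+d)$, so the sets just displayed have VC dimension at most $C(c_1m+d)$. Choose $c_1$ small and then $C_1$ large. By the VC deviation bound and the bounded differences inequality, with probability at least $1-1/m$ all these sets have empirical frequency at least $c/2$. By homogeneity,
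$$\sum_{i:\,|z_i|\le1/4}F(x_i)^2\ge cm\|D\|_F^2\qquad\text{for every function (18).}$$

*Estimation.* The last inequality shows that the linear map $\mathcal L$ taking the responses to $\hat D$ has norm at most $C/\sqrt m$. Its rank is at most $dk$. Therefore $\hat D-\Delta=\mathcal L(\rho+\xi)$, and conditionally on the $x_i$,
$$\mathbb E\|\mathcal L\xi\|_F^2\le Cd/m.$$
Markov's inequality and (19) complete the proof. ∎

### 4.3. Sampling Complexity

Divide the data into three equal parts. Use the first for Theorem 3.1, the second for repeated refinement, and the third for the fit of Section 3.3.

**Theorem 4.1** *Under Assumptions 1–5, there is a constant $C=C(k,K,L,M,\alpha,\sigma)$ and an estimator, computable in time polynomial in $n$ and $d$, with the following guarantee. Given $n\ge Cd$ samples, it returns a matrix $\hat A\in\mathbb R^{k\times d}$ with orthonormal rows and a function $\hat f(x)=\hat g(\hat Ax)$ such that, with probability at least $0.9$,*
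$$\|\hat A^T\hat A-A^TA\|_F\le C\Big(\sqrt{d/n}+n^{-3/k}\Big),\tag{20}$$
$$\|\hat f-f\|_\mu\le C\Big(\sqrt{d/n}+n^{-3/(6+k)}(\log n)^{(k+5)/2}\Big).\tag{21}$$

*Proof.* Put $\eta_0=1/(32C_1)$. Fix $\epsilon\le\eta_0$ as a constant small enough that (17) gives $\eta(U_0)\le\eta_0$. Theorem 3.1 then needs at most $n/3$ samples.

Let $m_0=\lceil C_2d\rceil$ for a large constant $C_2$, and let $m_j=2^jm_0$. Take the largest $J$ with $\sum_{j=1}^Jm_j\le n/3$, so that $m_J\ge n/12$. Obtain $U_j$ from $U_{j-1}$ by a refinement step with $m_j$ samples. Apply Lemma 4.2 with
$$t_j=30\cdot2^{\min(j,J-j)/4}.$$
For large $C_2$, the failure probabilities sum to at most $0.02$. As long as $\eta(U_{j-1})\le\eta_0$,
$$\eta(U_j)\le\tfrac1{16}\eta(U_{j-1})+C_1\big(m_j^{-3/k}+t_j\sqrt{d/m_j}\big).\tag{22}$$
Since $t_j\sqrt{d/m_j}\le30/\sqrt{C_2}$, a large $C_2$ keeps $\eta(U_j)\le\eta_0$ at every step.

The last term of (22) is at most $C8^{J-j}(m_J^{-3/k}+\sqrt{d/m_J})$. Also $16^{-J}\le\sqrt{m_0/m_J}$. Iterating (22) therefore proves (20) with $\hat A=U_J^T$.

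For the corresponding subspace $V$,
$$|f(x)-\tilde f(x)|\le L(1+|Ax|+|P_Vx|)\,|A\Pi x|.$$
By (1) and Cauchy–Schwarz, $\|f-\tilde f\|_\mu\le C\eta(U_J)$. Lemma 3.1 with $p=3$ and $h=n^{-1/(6+k)}$, followed by Markov's inequality, gives (21).

After the first stage, the computation consists of at most $n$ instances of (4) and $\mathcal O(\log n)$ linear least squares problems. ∎

The term $\sqrt{d/n}$ in (20) cannot be improved. Take a Gaussian design, Gaussian noise and any admissible link. Replace the first row $a_1$ of $A$ by $\sqrt{1-t^2}\,a_1+tu$, where $u$ ranges over $e^{cd}$ unit vectors in $\ker A$ at mutual distance at least $1/2$. The resulting projectors are $ct$ apart, while the Kullback–Leibler divergences between the samples are at most $Cnt^2$. Fano's inequality gives a lower bound of order $\sqrt{d/n}$. Thus (20) is minimax optimal for $k\le6$, with no logarithmic loss. For every $k$, the second term of (21) is, up to logarithms, the classical optimal rate for a $C^3$ function of $k$ known variables [26].

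The proof of Theorem 4.1 uses Assumptions 4 and 5 only through (16) and bounds on the second and third derivatives. The theorem therefore holds for every convex link with these properties, including all strongly convex links with such derivative bounds.

## 5. CONCLUSIONS

The gradients that active schemes obtain from chosen samples can, for convex links, be computed from $\mathcal O(d)$ random samples of an unknown design. A semidefinite program supplies the sampling centers, and the self-concordant like property extends the resulting local approximation to the whole distribution. Together these give a polynomial-time estimator with optimal dependence on the ambient dimension.

The constant in $n\ge Cd$ is large: our bound is at least exponential in $k$, in $\sigma^2$, and in a power of $1/\alpha$. The argument also needs noise that is independent of the sample location. We leave open whether the dependence on $\sigma$ and $\alpha$ can be made polynomial, and whether this independence can be relaxed.
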